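\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\LL}{\mathbb{L}^\infty}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\q}{\mathcal{Q}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\ca}{\mathrm{ca}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\sconv}{\mathrm{co}_\sigma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hf}{\widehat{\mathcal{F}}}
\newcommand{\hp}{\widehat{\mathcal{P}}}
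\newcommand{\tp}{\widetilde{\mathcal{P}}}

\title[When can the $L^1$-$L^\infty$ duality be restored?]{When can the $L^1$-$L^\infty$ duality be restored?\\ A universal extension of standard Borel models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Klein and K\"ostenberger restored the $L^1$-$L^\infty$ duality for a non-dominated family $\pp$ of probability measures by enlarging the $\sigma$-algebra, assuming that the model splits into dominated pieces with disjoint measurable supports. On standard Borel spaces we remove this assumption. We give, in ZFC, one non-constructive extension procedure that keeps the sample space and the robust $L^1$ space and commutes with all Borel maps. It restores the duality whenever the set of all atoms of $\pp$ is null for the diffuse part of each member of $\pp$. For analytic $\pp$ this condition is also necessary: if it fails, no extension on the same sample space has the duality. The result covers every family of diffuse laws, including the full uncertain volatility model with positive volatility bounds. For standard Borel models satisfying the condition, a smallest complete extension whose $\LL$ is a dual space exists exactly under the hypothesis of Klein and K\"ostenberger. On arbitrary measurable spaces we weaken their hypothesis to a criterion that is necessary and sufficient when the $\sigma$-algebra is countably generated.
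\end{abstract}

\maketitle

\section{Introduction}

Consider a statistical model $(\Omega,\f,\pp)$, where $\pp$ is a set of probability measures on $\f$. The role of $L^\infty$ is played by the space $\LL(\f,\pp)$ of quasi-surely bounded measurable functions. The role of $L^1$ is played by the space $L(\pp)$ of finite signed measures that have a density with respect to a countable mixture of members of $\pp$. For dominated $\pp$, integration gives an identification
\begin{equation}\label{eq:goal}
 L(\pp)'\simeq \LL(\f,\pp).
\end{equation}
Without domination there are usually too few measurable functions for this to hold.

Klein and K\"ostenberger \cite{KK} asked whether \eqref{eq:goal} can be enforced by extending the model. Their main result gives a positive answer when $\pp$ is pre-Hahn-localizable with strictly disjoint supports, that is, when the model is built from dominated pieces living on pairwise disjoint measurable sets. Their extension, once completed, is also the smallest complete one whose $\LL$ is a dual space. The hypothesis holds in many parametric models, but it excludes every non-dominated, convex, weakly closed family on a Polish space (Proposition \ref{prop:closed}). This leaves the following problem.

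\begin{question}\label{q}
Which models have an extension on the same sample space that satisfies \eqref{eq:goal}? Can these extensions be produced by a single rule, compatible with submodels, statistics and symmetries?
\end{question}

We answer both parts for analytic families on standard Borel spaces. The only obstruction is a conflict between atoms and diffuse mass. Write $P^d$ for the diffuse part of $P$, and let
\[
 A(\pp)=\{x\in\Omega\mid P(\{x\})>0\text{ for some }P\in\pp\}.
\]
The relevant condition is
\begin{equation}\label{eq:A}\tag{A}
 \text{for each $P\in\pp$, the set $A(\pp)$ lies in a Borel set of $P^d$-measure zero.}
\end{equation}
It holds trivially if all members of $\pp$ are diffuse. Extensions are always taken on the same set $\Omega$, and we call one \emph{faithful} if it leaves $L(\pp)$ unchanged (see Section \ref{sec:prelim}).

\begin{maintheorem}
There is a rule that assigns to every standard Borel model $(\Omega,\f,\pp)$ a complete faithful extension $(\Omega,\hf,\hp)$, such that the following hold.
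\begin{enumerate}
\item Every Borel map that sends the measures of one model to measures of another is measurable for the extensions, and it commutes with $P\mapsto\widehat P$.
\item If \eqref{eq:A} holds, then $L(\pp)'\simeq\LL(\hf,\hp)$ by integration.
\item If \eqref{eq:A} fails and $A(\pp)$ is universally measurable, as it is for analytic $\pp$, then no extension of the model satisfies \eqref{eq:goal}.
\item Assume \eqref{eq:A}. Among the complete extensions whose $\LL$ is a dual space, there is one with a smallest $\sigma$-algebra if and only if $\pp$ is pre-Hahn-localizable with strictly disjoint supports.
\end{enumerate}
\end{maintheorem}

This is the content of Theorems \ref{thm:natural}, \ref{thm:main} and \ref{thm:smallest}. We call $(\Omega,\hf,\hp)$ the \emph{universal extension}. It is formed like the usual $\pp$-completion, but from a larger supply of negligible sets. These come from a single $\sigma$-ideal on $[0,1]$, which is chosen once by transfinite recursion and then serves for all models. No axiom beyond ZFC is used.

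The gain in generality has a price. By (4), a smallest extension is not available beyond the setting of \cite{KK}. In its place we have (1), together with minimality modulo polar sets and uniqueness of the resulting $\LL$ (Proposition \ref{prop:unique}). Moreover, the extension preserves countable mixtures but in general not continuous ones. This too is unavoidable (Remark \ref{rem:mixtures}).

\subsection{Related Work and Contribution}
The closest work is \cite{KK}, which builds on Cohen's Hahn property \cite{Cohen} and on the supported models of Liebrich, Maggis and Svindland \cite{LMS}. Appendix C of \cite{LMS} also discusses enlargements of the $\sigma$-algebra. In statistics, models satisfying \eqref{eq:goal} and the completion of supported experiments go back to Pitcher \cite{Pitcher} and to Luschgy and Mussmann \cite{LM}. Under volatility uncertainty, Soner, Touzi and Zhang \cite{STZ} obtain aggregation after restricting the class of measures. Our construction assumes no supports and discards no measures. It contains all pre-Hahn-localizable standard Borel models, whether or not their supports are disjoint (Corollary \ref{cor:prehahn}). For general measurable spaces, Theorem \ref{thm:general} extends the existence result of \cite{KK} and gives an exact criterion for countably generated $\f$.

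If one may change the sample space, then \eqref{eq:goal} can always be arranged by passing to a Stone space or a disjoint sum; see Le Cam \cite{LeCam} and \cite[Appendix B]{LRR}. Bouafia and De Pauw \cite{BDP} give such a construction for measure spaces, characterized by a universal property. De Pauw \cite{DP} showed that on a fixed space with a fixed ideal of negligible sets it may be consistently impossible to obtain localizability by adding measurable sets. Under the continuum hypothesis, Maharam \cite{Maharam} found an uncountable orthogonal family of Borel measures no uncountable part of which is separated by Borel supports. The problem of making given supports disjoint is studied in \cite{Pantsulaia}. We avoid these obstacles by keeping the points and enlarging the null ideals.

Several of our tools are classical. Extending a measure by a $\sigma$-ideal of sets of inner measure zero is due to Szpilrajn \cite{Szpilrajn}. Disjoint sets of full outer measure go back to Lusin and Sierpi\'nski \cite{LS}, and Kakutani and Oxtoby \cite{KO} constructed almost invariant ones. We also use McShane's coding of at most continuum many pieces by real numbers \cite{McShane}, a Cantor scheme in the style of Mycielski \cite{Mycielski}, and a theorem of Gitik and Shelah \cite{GS}. The main new ingredient is Lemma \ref{lem:ideal}, which treats all diffuse laws and all Borel maps at once.

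\subsection{Organisation}
Section \ref{sec:prelim} fixes notation. Section \ref{sec:systems} develops extensions by negligible sets on arbitrary measurable spaces. Section \ref{sec:universal} constructs the universal extension and proves the Main Theorem. Section \ref{sec:examples} contains examples and non-examples, and Section \ref{sec:tests} draws a consequence for hypothesis tests.

\section{Preliminaries and Notation}\label{sec:prelim}

Families of probability measures are non-empty. A set is \emph{polar} if it lies in some $N\in\f$ with $P(N)=0$ for all $P\in\pp$, and ``q.s.'' means outside a polar set. The space $\LL(\f,\pp)$ consists of the q.s.\ bounded measurable real functions modulo q.s.\ equality, with the q.s.\ supremum norm and order. It is a \emph{dual space} if it is linearly isometric to the dual of some normed space. We write $\f^P$ for the $P$-completion and $\f^\pp=\bigcap_{P\in\pp}\f^P$. The model is \emph{complete} if $\f=\f^\pp$.

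We denote by $\mu^*$ the outer measure of $\mu$, by $h\mu$ the measure with density $h$, and by $f_\#\mu$ the image under $f$. Lebesgue measure on $I=[0,1]$ is $\lambda$, and $\cc=2^{\aleph_0}$. For finite positive measures, $\nu\ll(\mu_k)_{k\geq1}$ means that every set that is null for all $\mu_k$ is $\nu$-null. In that case
\begin{equation}\label{eq:split}
 \text{there is a measurable partition $(\Omega_k)_{k\geq 1}$ of $\Omega$ with }\ind_{\Omega_k}\nu\ll\mu_k .
\end{equation}
To see this, take a finite measure $\rho=\sum_k a_k\mu_k$ with all $a_k>0$, make the sets $\{d\mu_k/d\rho>0\}$ disjoint, and add the $\rho$-null remainder to the first one.

Let $\co(\pp)$ and $\sconv(\pp)$ be the sets of finite and of countable convex combinations of members of $\pp$. As in \cite{KK}, $\ca(\pp)$ is the set of finite signed measures that are absolutely continuous with respect to some member of $\pp$. We put
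\[
 L(\pp)=\ca(\sconv(\pp)),
\]
with the total variation norm, and write $L_+(\pp)$ for its positive cone. By \eqref{eq:split}, $\ca(\co(\pp))$ is dense in $L(\pp)$. So for convex $\pp$ the dual $L(\pp)'$ is the space $\ca(\pp)'$ considered in \cite{KK}. The map
\[
 \LL(\f,\pp)\to L(\pp)',\qquad f\mapsto\Bigl(\mu\mapsto\int f\,d\mu\Bigr),
\]
is a linear isometry, as one sees by conditioning members of $\pp$ on the sets $\{\pm f>c\}$. The model \emph{has the duality} if this map is onto.

An \emph{extension} of $(\Omega,\f,\pp)$ is a model $(\Omega,\g,\tp)$ with $\g\supseteq\f$ and $\tp=\{\widetilde P\mid P\in\pp\}$, where $\widetilde P|_\f=P$. Restriction to $\f$ is a contraction from $L(\tp)$ onto $L(\pp)$. The extension is \emph{faithful} if this map is an isometry.

A \emph{skeleton} of $\pp$ is a maximal family $\q$ of pairwise singular probability measures in $\ca(\pp)$. By Zorn's lemma, every pairwise singular family of such measures lies in a skeleton. We write $\mu_Q$ for the $Q$-absolutely continuous part of $\mu$. The following decomposition is standard.

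\begin{lemma}\label{lem:skeleton}
If $\q$ is a skeleton and $\mu\in L(\pp)$, then $\sum_{Q\in\q}\|\mu_Q\|\leq\|\mu\|$ and $\mu=\sum_{Q\in\q}\mu_Q$.
\end{lemma}

\begin{proof}
We may assume $\mu\geq0$. The $\mu_Q$ are pairwise singular and bounded by $\mu$, so $\rho=\mu-\sum_Q\mu_Q$ is a positive measure. It is singular to every $Q\in\q$. If $\rho\neq0$, then by \eqref{eq:split} some non-zero $\ind_F\rho$ belongs to $\ca(\pp)$. This contradicts maximality.
\end{proof}

In these terms, the definitions of \cite{KK} read as follows. The family $\pp$ is \emph{pre-Hahn-localizable} if there are a skeleton $\q$ and sets $S_Q\in\f$ with $Q(S_R)=\delta_{QR}$ for $Q,R\in\q$. It has \emph{strictly disjoint supports} if the $S_Q$ can be taken pairwise disjoint. A pre-Hahn-localizable family is \emph{Hahn-localizable} if every family of measurable sets $E_Q\subseteq S_Q$ has a least upper bound in $\f$ modulo polar sets.

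A model is \emph{standard Borel} if $(\Omega,\f)$ is isomorphic to a Borel subset of $\mathbb R$; nothing is required of $\pp$. We use the following facts about such spaces (see \cite{Kechris}). There are at most $\cc$ Borel sets, Borel functions and Borel probability measures. Uncountable Borel sets have cardinality $\cc$. Each Borel probability measure has a separable $L^1$ space and is of the form $g_\#\lambda$ for a Borel map $g:I\to\Omega$. A measure is \emph{diffuse} if it vanishes on singletons. The family $\pp$ is \emph{analytic} if it is an analytic subset of the standard Borel space of all probability measures on $\Omega$.

\section{Systems of negligible sets and their main properties}\label{sec:systems}

In this section $(\Omega,\f,\pp)$ is an arbitrary model. We first state the results and collect the proofs in Section \ref{sec:proofs}. A $\sigma$-ideal on $\Omega$ is a non-empty family of subsets of $\Omega$ that is closed under taking subsets and countable unions.

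\begin{definition}\label{def:system}
A system of negligible sets is a family $(\I_\mu)_{\mu\in L_+(\pp)}$ of $\sigma$-ideals on $\Omega$ such that
\begin{enumerate}
\item[(N1)] a set $F\in\f$ belongs to $\I_\mu$ if and only if $\mu(F)=0$;
\item[(N2)] if $\nu\ll(\mu_k)_{k\geq1}$, then $\bigcap_k\I_{\mu_k}\subseteq\I_\nu$.
\end{enumerate}
\end{definition}

In particular, $\nu\ll\mu$ implies $\I_\mu\subseteq\I_\nu$. Given such a system, put
\[
 \f_\mu=\{E\subseteq\Omega\mid E\triangle F\in\I_\mu\text{ for some }F\in\f\},\qquad \widehat\mu(E)=\mu(F).
\]
Then $\f_\mu$ is a $\sigma$-algebra. By (N1), $\widehat\mu$ is a well-defined measure on it, which extends $\mu$ and has $\I_\mu$ as its family of null sets. The \emph{associated extension} is
\[
 \hf=\bigcap_{P\in\pp}\f_P,\qquad \hp=\{\widehat P|_{\hf}\mid P\in\pp\}.
\]
The subsets of $\mu$-null sets of $\f$ form the \emph{ordinary system}. Its associated extension is the completion $\f^\pp$.

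\begin{proposition}\label{prop:system}
Let $(\I_\mu)$ be a system of negligible sets and $\q$ a skeleton.
\begin{enumerate}
\item We have $\hf=\bigcap_{\mu\in L_+(\pp)}\f_\mu=\bigcap_{Q\in\q}\f_Q$.
\item The associated extension is complete and faithful. On $L_+(\pp)$, the inverse of the restriction map is $\mu\mapsto\widehat\mu$.
\item Suppose that there are pairwise disjoint sets $X_Q\subseteq\Omega$ with $\Omega\setminus X_Q\in\I_Q$ for all $Q\in\q$. Then the associated extension has the duality, and it is Hahn-localizable with strictly disjoint supports.
\end{enumerate}
\end{proposition}

As a first consequence, the disjoint supports in \cite{KK} need not be measurable. Full outer measure suffices, and for skeletons of size at most $\cc$ nothing less will do.

\begin{theorem}\label{thm:general}
Let $\q$ be a skeleton of $\pp$, and consider the condition
\begin{equation}\label{eq:T}\tag{T}
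 \text{there are pairwise disjoint sets $X_Q\subseteq\Omega$ with $Q^*(X_Q)=1$ for all $Q\in\q$.}
\end{equation}
\begin{enumerate}
\item If \eqref{eq:T} holds, then the model has a complete, faithful, Hahn-localizable extension with the duality.
\item If $|\q|\leq\cc$ and some extension $(\Omega,\g,\tp)$, faithful or not, has the duality, then \eqref{eq:T} holds with sets $X_Q\in\g$.
\end{enumerate}
In particular, if $\f$ is countably generated, an extension with the duality exists if and only if \eqref{eq:T} holds.
\end{theorem}

The minimality statement in \cite{KK} allows arbitrary preduals. The next lemma shows that, for the models we need, this is no more general than the duality itself. The link between order completeness and measures on power sets that underlies it is classical; compare \cite[363S]{Fremlin} and \cite[Section 5.5]{LMS}.

\begin{lemma}\label{lem:predual}
Suppose that $|\Omega|\leq\cc$ and that $L^1(P)$ is separable for every $P\in\pp$. If $\LL(\f,\pp)$ is a dual space, then the model has the duality. The first two assumptions hold for every faithful extension of a standard Borel model.
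\end{lemma}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof (Proposition \ref{prop:system})]
(1) Let $\nu\ll(\mu_k)_k$ in $L_+(\pp)$, and suppose that $E\triangle F_k\in\I_{\mu_k}$ with $F_k\in\f$. Take $(\Omega_k)$ from \eqref{eq:split}, and set $\nu_k=\ind_{\Omega_k}\nu$ and $F=\bigcup_k(F_k\cap\Omega_k)$. For each $k$,
\[
 E\triangle F\subseteq(E\triangle F_k)\cup(\Omega\setminus\Omega_k)\in\I_{\nu_k}.
\]
Since $\nu\ll(\nu_k)_k$, (N2) gives $E\triangle F\in\I_\nu$. Thus $\bigcap_k\f_{\mu_k}\subseteq\f_\nu$. Every $\nu\in L_+(\pp)$ is dominated in this sense by a sequence from $\pp$ and, by Lemma \ref{lem:skeleton}, by a sequence from $\q$. This proves (1).

(2) Let $\mu=h\rho$ with $\mu,\rho\in L_+(\pp)$ and $h$ being $\f$-measurable. If $E\triangle F\in\I_\rho\subseteq\I_\mu$ with $F\in\f$, then $\int_Eh\,d\widehat\rho=\int_Fh\,d\rho=\widehat\mu(E)$. So $\widehat\mu=h\widehat\rho$ on $\hf$. It follows that $\mu\mapsto\widehat\mu$ preserves absolute continuity and countable convex combinations of probability measures. Hence the elements of $L(\hp)$ are the measures $h\widehat R$ with $R\in\sconv(\pp)$ and $h\in L^1(\widehat R)$. As $\hf\subseteq\f_R$, we can take $h$ to be $\f$-measurable. The restriction of $h\widehat R$ to $\f$ is then $hR$, and both have norm $\int|h|\,dR$. This gives faithfulness and the formula for the inverse. The $\widehat P$-completion of $\hf$ lies in $\f_P$ for each $P$, which gives completeness.

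(3) Let $g_Q$, $Q\in\q$, be $\hf$-measurable functions, and put $g=\sum_Qg_Q\ind_{X_Q}$. Then $\{g\neq g_Q\}\in\I_Q$, so $g$ is $\f_Q$-measurable for every $Q$. By (1), it is $\hf$-measurable.

In particular, each $X_Q$ belongs to $\hf$, and so does $\bigcup_QE_Q$ whenever $E_Q\in\hf$ and $E_Q\subseteq X_Q$. By (2) and Lemma \ref{lem:skeleton}, $\{\widehat Q\mid Q\in\q\}$ is a skeleton of $\hp$, with disjoint supports $X_Q$. The set $\bigcup_QE_Q$ agrees $\widehat Q$-a.s.\ with $E_Q$ for each $Q$, so it is the least upper bound of the $E_Q$ modulo polar sets. Thus the extension is Hahn-localizable.

Now let $x'\in L(\hp)'$. The classical duality for $\widehat Q$ gives a measurable $g_Q$ with $|g_Q|\leq\|x'\|$ and $x'(\nu)=\int g_Q\,d\nu$ for all $\nu\ll\widehat Q$. The function $g$ above is bounded and represents $x'$ on all these measures. By Lemma \ref{lem:skeleton} they span a dense subspace, so $g$ represents $x'$.
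\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:general})]
(1) For $\mu\in L_+(\pp)$, define the $\sigma$-ideal
\begin{equation}\label{eq:thick}
 \I_\mu=\{N\subseteq\Omega\mid(\mu_Q)^*(N\cap X_Q)=0\text{ for all }Q\in\q\}.
\end{equation}
It contains the $\mu$-null sets. Conversely, let $F\in\f\cap\I_\mu$ and $Q\in\q$. Choose a $\mu_Q$-null set $Z\in\f$ containing $F\cap X_Q$. Then $F\setminus Z$ misses $X_Q$, so it is $Q$-null, and $\mu_Q(F)=0$. Lemma \ref{lem:skeleton} gives $\mu(F)=0$, which proves (N1).

Let $\nu\ll(\mu_k)_k$ and $Q\in\q$. Choose $F\in\f$ with $Q(F)=1$ that is null for the $Q$-singular parts of $\nu$ and of all $\mu_k$. Then $\nu_Q=\ind_F\nu$ and $(\mu_k)_Q=\ind_F\mu_k$, so $\nu_Q\ll((\mu_k)_Q)_k$. If $N\cap X_Q$ lies in a $(\mu_k)_Q$-null set $Z_k$ for each $k$, then it lies in the $\nu_Q$-null set $\bigcap_kZ_k$. This proves (N2). Finally $\Omega\setminus X_Q\in\I_Q$, so Proposition \ref{prop:system} applies.

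(2) For $Q\in\q$ choose $P\in\pp$ with $Q\ll P$, and set $\widetilde Q=(dQ/dP)\widetilde P$. These measures lie in $L(\tp)$. They extend the members of $\q$, so they are pairwise singular. Choose distinct numbers $t_Q\in[0,1]$. Then
\[
 x'(\nu)=\sum_{Q\in\q}t_Q\,\nu_{\widetilde Q}(\Omega)
\]
is a linear functional of norm at most one on $L(\tp)$. Let the $\g$-measurable function $g$ represent it. For $\nu\ll\widetilde Q$ we have $\int g\,d\nu=t_Q\nu(\Omega)$, so $g=t_Q$ holds $\widetilde Q$-a.s. The sets $X_Q=\{g=t_Q\}$ are pairwise disjoint, and $Q^*(X_Q)\geq\widetilde Q(X_Q)=1$.

The last assertion follows because a countably generated $\sigma$-algebra carries at most $\cc$ probability measures.
\end{proof}

\begin{proof}[Proof (Lemma \ref{lem:predual})]
We use two known results about a finite measure $m$ defined on all subsets of a set $J$.
\begin{itemize}
\item If $|J|\leq2^\cc$ and $m$ vanishes on singletons, then $m$ is atomless (Ulam \cite{Ulam}).
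\item If $m$ is atomless and non-zero, then its measure algebra is not separable for the metric $m(H\triangle H')$ (Gitik and Shelah \cite{GS}; see also \cite[\S543]{Fremlin}).
\end{itemize}

\emph{Step 1: suprema exist.} Let $f\leq u$ in $\LL$ and $r\geq\|u-f\|$. The order interval $[f,u]$ is the intersection of the closed balls of radius $r$ around $f+r$ and $u-r$. It is therefore compact in the weak* topology of any predual. Let $D\subseteq\LL$ be non-empty and bounded above. The intervals $[f,u]$, with $f\in D$ and $u$ an upper bound of $D$, have the finite intersection property, and a common point is the supremum of $D$. The Boolean algebra $\mathfrak B$ of measurable sets modulo polar sets is then complete: if $g=\sup_i\ind_{E_i}$, then $\{g\geq1\}$ is the supremum of the $E_i$.

\emph{Step 2: supports exist.} Fix a skeleton $\q$ and $Q\in\q$. Let $(b_i)_{i\in J}$ be a maximal disjoint family of non-zero elements of $\mathfrak B$ with $Q(b_i)=0$. Then $|J|\leq2^\cc$. For $H\subseteq J$ put $b_H=\sup_{i\in H}b_i$ and $m(H)=Q(b_H)$. The map $H\mapsto b_H$ preserves unions and disjointness, and countable suprema in $\mathfrak B$ are given by unions of sets. Hence $m$ is a finite measure on all subsets of $J$ that vanishes on singletons, and $m(H\triangle H')=Q(b_H\triangle b_{H'})$. Since $Q\ll P$ for some $P\in\pp$, the space $L^1(Q)$ is separable, and so is the measure algebra of $m$. The two results above force $m=0$.

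Let $S_Q$ represent the complement of $b_J$. Then $Q(S_Q)=1$, and by maximality every $Q$-null measurable subset of $S_Q$ is polar. For distinct $Q,R\in\q$, singularity splits $S_Q\cap S_R$ into a $Q$-null and an $R$-null set. So $S_Q\cap S_R$ is polar.

\emph{Step 3: gluing.} Let $x'\in L(\pp)'$ have norm $M$. Choose $g_Q$ with $|g_Q|\leq M$ representing $x'$ on $\{\nu\mid\nu\ll Q\}$, and let $g=\sup_Q(g_Q+M)\ind_{S_Q}$ in $\LL$. For each $Q$, the function $(g_Q+M)\ind_{S_Q}+2M\ind_{\Omega\setminus S_Q}$ is an upper bound of this family. Hence $g-M=g_Q$ holds $Q$-a.s. By Lemma \ref{lem:skeleton}, $g-M$ represents $x'$.

Finally, in a faithful extension, restriction embeds $L^1(\widetilde P)$ isometrically into $L^1(P)$. This gives the last assertion.
\end{proof}

\section{The universal extension}\label{sec:universal}

The following example shows why new negligible sets are needed.

\begin{example}
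Let $\pp$ consist of all diffuse Borel probability measures on $I$. A function $f$ representing the functional $\mu\mapsto\mu_\lambda(I)$ must equal $1$ almost surely under $\lambda$, and $0$ almost surely under each diffuse measure singular to $\lambda$. Every Borel set of full Lebesgue measure carries such a singular measure. So $\{f\neq1\}$ has to be negligible for $\lambda$ without lying in a Lebesgue null set.
\end{example}

All models in this section are standard Borel. We begin by enlarging the null ideal of $\lambda$, in such a way that diffuse random variables which differ almost surely have disjoint ranges once negligible sets are removed. Random variables then carry this ideal to every other space.

Let $\mathcal D$ be the set of Borel maps $g:I\to\mathbb R$ for which $g_\#\lambda$ is diffuse.

\begin{lemma}\label{lem:cantor}
Let $K\subseteq I$ be a Borel set with $\lambda(K)>0$, let $g_1,g_2,\ldots\in\mathcal D$, and let $W\subseteq\mathbb R$ with $|W|<\cc$. Then there is $x\in K$ with $g_j(x)\notin W$ for all $j$.
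\end{lemma}

\begin{proof}
By Lusin's theorem we may shrink $K$ to a compact set of positive measure on which all $g_j$ are continuous. Passing to the topological support of $\ind_K\lambda$, we may also assume that every non-empty relatively open subset of $K$ has positive measure.

We construct non-empty relatively open sets $U_s\subseteq K$, indexed by finite binary words, with $U_\varnothing=K$, with $\overline{U_{s0}}\cup\overline{U_{s1}}\subseteq U_s$, and with
\[
 g_j(\overline{U_s})\cap g_j(\overline{U_t})=\varnothing\qquad\text{for distinct $s,t\in\{0,1\}^n$ and $j\leq n$.}
\]
Given level $n-1$, choose points $y_s\in U_{s|n-1}$, $s\in\{0,1\}^n$, one after another, so that $s\mapsto g_j(y_s)$ is injective for each $j\leq n$. Each choice only has to avoid finitely many fibres of $g_1,\dots,g_n$, and these are null. By continuity, small neighbourhoods $U_s$ of the $y_s$ have the required properties.

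For $\sigma\in\{0,1\}^{\mathbb N}$ pick $z_\sigma\in\bigcap_n\overline{U_{\sigma|n}}$. Each map $\sigma\mapsto g_j(z_\sigma)$ is injective. So at most $\aleph_0\cdot|W|<\cc$ sequences $\sigma$ have $g_j(z_\sigma)\in W$ for some $j$. Take $x=z_\sigma$ for any other $\sigma$.
\end{proof}

\begin{lemma}\label{lem:ideal}
There are a $\sigma$-ideal $\J$ on $I$ and sets $Y_g\subseteq I$, $g\in\mathcal D$, such that
\begin{enumerate}
\item a Borel set belongs to $\J$ if and only if it is $\lambda$-null;
\item $I\setminus Y_g\in\J$ for all $g\in\mathcal D$;
\item $g(Y_g)\cap h(Y_h)=\varnothing$ for all $g,h\in\mathcal D$ with $\lambda(g=h)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $\cc^{\aleph_0}=\cc$ pairs $(C,K)$ in which $C\subseteq\mathcal D$ is countable and non-empty and $K\subseteq I$ is a Borel set of positive measure. List them as $(C_\alpha,K_\alpha)_{\alpha<\cc}$. We choose points $x_\alpha\in K_\alpha$ by recursion so that
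\begin{enumerate}
\item[(a)] $g(x_\alpha)\neq h(x_\alpha)$ whenever $g,h\in C_\alpha$ and $\lambda(g=h)=0$;
\item[(b)] $g(x_\alpha)\notin W_\alpha:=\{h(x_\beta)\mid\beta<\alpha,\ h\in C_\beta\}$ for all $g\in C_\alpha$.
\end{enumerate}
Condition (a) removes countably many Borel null sets from $K_\alpha$. Since $|W_\alpha|\leq|\alpha|\cdot\aleph_0<\cc$, Lemma \ref{lem:cantor} gives a point of the remaining set that satisfies (b).

Put $Y_g=\{x_\alpha\mid g\in C_\alpha\}$. Let $\J$ consist of all subsets of sets of the form
\begin{equation}\label{eq:J}
 Z\cup\bigcup_{g\in C}(I\setminus Y_g),
\end{equation}
where $Z$ is a Borel null set and $C\subseteq\mathcal D$ is countable and non-empty. This is a $\sigma$-ideal that contains the null sets and satisfies (2).

Suppose that a Borel set $B$ of positive measure lies in the set \eqref{eq:J}. Then $(C,B\setminus Z)=(C_\alpha,K_\alpha)$ for some $\alpha$. The point $x_\alpha$ belongs to $B\setminus Z$ and to $Y_g$ for every $g\in C$, a contradiction. This proves (1).

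For (3), suppose that $g(x_\alpha)=h(x_\beta)$ with $g\in C_\alpha$ and $h\in C_\beta$. Condition (b) excludes $\alpha\neq\beta$. If $\lambda(g=h)=0$, then (a) excludes $\alpha=\beta$.
\end{proof}

We fix $\J$ and $(Y_g)$ for the rest of the paper.

\begin{definition}\label{def:universal}
For a finite positive measure $\mu$ on a standard Borel space $\Omega$, let
\[
 \I_\mu=\{N\subseteq\Omega\mid g^{-1}(N)\in\J\text{ for every Borel }g:I\to\Omega\text{ with }g_\#\lambda\ll\mu\}.
\]
The universal extension $(\Omega,\hf,\hp)$ of a standard Borel model is the extension associated with these $\sigma$-ideals.
\end{definition}

From now on, hats refer to this system. The ideal $\I_P$, and with it the measure $\widehat P$ on $\f_P$, depends only on $P$ and not on the model that contains $P$.

\begin{theorem}\label{thm:natural}
For every standard Borel model, Definition \ref{def:universal} gives a system of negligible sets. The universal extension is therefore complete and faithful. If $(\Omega',\f',\pp')$ is a second standard Borel model and $f:\Omega\to\Omega'$ is a Borel map with $f_\#P\in\pp'$ for all $P\in\pp$, then $f$ is measurable from $\hf$ to $\widehat{\f'}$, and
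\[
 f_\#\widehat P=\widehat{f_\#P}\qquad\text{for all }P\in\pp.
\]
\end{theorem}

\begin{proof}
Each $\I_\mu$ is a $\sigma$-ideal that contains the Borel $\mu$-null sets. Let $F$ be Borel with $\mu(F)>0$, and take $g$ with $g_\#\lambda=\mu/\mu(\Omega)$. Then $g^{-1}(F)\notin\J$ by Lemma \ref{lem:ideal}(1). This proves (N1).

For (N2), let $\nu\ll(\mu_k)_k$, let $N\in\bigcap_k\I_{\mu_k}$, and let $g_\#\lambda\ll\nu$. Take $(\Omega_k)$ from \eqref{eq:split} and put $B_k=g^{-1}(\Omega_k)$. It suffices to show that $g^{-1}(N)\cap B_k\in\J$ for each $k$. If $\mu_k=0$, then $B_k$ is null. Otherwise choose a Borel map $h_k:I\to\Omega$ with law $\mu_k/\mu_k(\Omega)$, and let $g_k$ equal $g$ on $B_k$ and $h_k$ elsewhere. Then $(g_k)_\#\lambda\ll\mu_k$, so $g^{-1}(N)\cap B_k\subseteq g_k^{-1}(N)\in\J$. Completeness and faithfulness now follow from Proposition \ref{prop:system}.

Let $N\in\I_{f_\#P}$ and $g_\#\lambda\ll P$. Then $(f\circ g)_\#\lambda\ll f_\#P$, so $g^{-1}(f^{-1}(N))\in\J$. Hence $f^{-1}(N)\in\I_P$. Given $E\in\widehat{\f'}$, choose $F\in\f'$ with $E\triangle F\in\I_{f_\#P}$. Then $f^{-1}(E)\triangle f^{-1}(F)\in\I_P$. Thus $f^{-1}(E)\in\f_P$ and
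\[
 \widehat P(f^{-1}(E))=P(f^{-1}(F))=\widehat{f_\#P}(E).
\]
As $P\in\pp$ was arbitrary, the proof is complete.
\end{proof}

In particular, the universal extension is compatible with passing to submodels and to marginals, and every Borel symmetry of a model is a symmetry of its extension. We now come to the duality.

\begin{theorem}\label{thm:main}
For a standard Borel model $(\Omega,\f,\pp)$, each of the following statements implies the next.
\begin{enumerate}
\item Condition \eqref{eq:A} holds.
\item The universal extension is Hahn-localizable with strictly disjoint supports and has the duality. Thus $L(\pp)'\simeq\LL(\hf,\hp)$.
\item There is a faithful extension whose $\LL$ is a dual space.
\item There is an extension, faithful or not, that has the duality.
\item $P^d(B)=0$ for every $P\in\pp$ and every Borel set $B\subseteq A(\pp)$.
\end{enumerate}
If $A(\pp)$ is universally measurable, in particular if $\pp$ is analytic, then all five statements are equivalent.
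\end{theorem}

\begin{proof}
We may assume that $\Omega$ is a Borel subset of $\mathbb R$. Write $A=A(\pp)$.

(1)$\Rightarrow$(2). Choose a skeleton $\q$ containing $\delta_x$ for every $x\in A$. Let $Q$ be any other member of $\q$, and let $Q\ll P\in\pp$. An atom of $Q$ would lie in $A$, so $Q$ is diffuse and $Q\ll P^d$. By \eqref{eq:A}, we have $A\in\I_Q$. Every Borel map $g:I\to\Omega$ with $g_\#\lambda\ll Q$ belongs to $\mathcal D$, so we can define
\[
 X_Q=\Bigl(\bigcup_{g_\#\lambda\ll Q}g(Y_g)\Bigr)\setminus A,\qquad\text{and}\qquad X_{\delta_x}=\{x\}\quad(x\in A).
\]
For each such $g$,
\[
 g^{-1}(\Omega\setminus X_Q)\subseteq(I\setminus Y_g)\cup g^{-1}(A)\in\J.
\]
Hence $\Omega\setminus X_Q\in\I_Q$. For the Dirac measures the same holds by (N1).

Let $Q\neq R$ be diffuse members of $\q$, and let $g_\#\lambda\ll Q$ and $h_\#\lambda\ll R$. Since $Q\perp R$, we have $\lambda(g=h)=0$. Lemma \ref{lem:ideal}(3) now gives $X_Q\cap X_R=\varnothing$. These sets also miss $A$, so the whole family is pairwise disjoint. Proposition \ref{prop:system}(3) applies.

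(2)$\Rightarrow$(3) holds because the universal extension is faithful, and (3)$\Rightarrow$(4) is Lemma \ref{lem:predual}.

(4)$\Rightarrow$(5). Let $(\Omega,\g,\tp)$ have the duality, and let $f$ represent the bounded functional $x'(\nu)=\sum_{x\in\Omega}\nu(\{x\})$ on $L(\tp)$. For $x\in A$ we have $\delta_x\in L(\tp)$, so $f(x)=1$. Let $B\subseteq A$ be Borel, let $P\in\pp$, and let $C$ be the countable set of atoms of $P$. Then
\[
 0=x'(\ind_{B\setminus C}\widetilde P)=\int_{B\setminus C}f\,d\widetilde P=P(B\setminus C)=P^d(B).
\]

If $A$ is universally measurable, its inner and outer $P^d$-measures agree, so (5) implies (1). Finally, the map $(P,x)\mapsto P(\{x\})$ is Borel. So for analytic $\pp$ the set $A$ is a projection of an analytic set, and it is universally measurable.
\end{proof}

On standard Borel spaces, this also removes the strict disjointness assumption from the existence result of \cite{KK}.

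\begin{corollary}\label{cor:prehahn}
Every pre-Hahn-localizable standard Borel model satisfies \eqref{eq:A}. Its universal extension therefore has the duality.
\end{corollary}

\begin{proof}
Let $\q$ be a skeleton with supports $S_Q$, and let $P\in\pp$. Choose $Q_k\in\q$ with $P\ll(Q_k)_k$, and put $S=\bigcup_kS_{Q_k}$, so that $P(S)=1$. Each $x\in A(\pp)$ is an atom of some $Q\in\q$. If $x\in S$, then $Q(S)>0$, so $Q$ is one of the $Q_k$. Hence $A(\pp)\cap S$ is countable, and \eqref{eq:A} follows.
\end{proof}

\begin{remark}
Without a measurability assumption on $A(\pp)$, statement (4) of Theorem \ref{thm:main} does not imply (2). Split $I$ into two sets $A_0$ and $A_1$ of outer measure one, and let $\pp_i=\{\lambda\}\cup\{\delta_x\mid x\in A_i\}$. Both models have an extension with the duality, by Theorem \ref{thm:general} with $X_\lambda=A_{1-i}$. In any such extension of $\pp_i$, the function $f$ from the proof of (4)$\Rightarrow$(5) equals $1$ on $A_i$ and vanishes $\widetilde\lambda$-a.s. So no single extension of $\lambda$ serves both models. For such families, the exact criterion for the existence of an extension with the duality is \eqref{eq:T}.
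\end{remark}

\begin{remark}\label{rem:mixtures}
Suppose that $\pp$ contains measures $P_t$, $t\in I$, and their mixture $P=\int P_t\,dt$, with $P\perp P_t$ for all $t$. In any extension with the duality, let $f$ represent $\nu\mapsto\nu_{\widetilde P}(\Omega)$. Then $\widetilde P(f=1)=1$, while $\widetilde P_t(f=1)=0$ for all $t$. So no extension with the duality preserves this mixture.
\end{remark}

\subsection{Minimality and Uniqueness}

For a faithful extension $(\Omega,\g,\tp)$ and $\mu\in L(\pp)$, let $\widetilde\mu$ be the element of $L(\tp)$ that restricts to $\mu$. We use $\widehat\mu$ in the same way for signed $\mu$.

\begin{proposition}\label{prop:unique}
Let $(\Omega,\f,\pp)$ be a standard Borel model satisfying \eqref{eq:A}.
\begin{enumerate}
\item Let $(\Omega,\g,\tp)$ be a faithful extension whose $\LL$ is a dual space. There is a unique map $U:\LL(\hf,\hp)\to\LL(\g,\tp)$ with $\int Uf\,d\widetilde\mu=\int f\,d\widehat\mu$ for all $\mu\in L(\pp)$. It is an isometric order isomorphism and fixes the bounded $\f$-measurable functions.
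\item Let $\f\subseteq\g\subseteq\hf$ be a $\sigma$-algebra such that $\LL(\g,\hp|_\g)$ is a dual space. Then every set in $\hf$ differs from a set in $\g$ by a $\hp$-polar set.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By Theorem \ref{thm:main} and Lemma \ref{lem:predual}, integration identifies both spaces isometrically with $L(\pp)'$. This defines $U$ uniquely, and $U$ fixes the bounded $\f$-measurable functions. A signed measure is positive exactly when its total mass equals its norm, so $\widetilde\mu\geq0$ if and only if $\mu\geq0$. Hence, in either space, a function is non-negative exactly when its functional is non-negative on $L_+(\pp)$.

(2) The extension $(\Omega,\g,\hp|_\g)$ is faithful, because the isometry $L(\hp)\to L(\pp)$ is the composition of two surjective contractions through $L(\hp|_\g)$. For $E\in\hf$ let $g=U\ind_E$. Then $\int g\,d\widehat\mu=\widehat\mu(E)$ for all $\mu\in L(\pp)$, so $g=\ind_E$ holds $\hp$-q.s. The set $\{g=1\}\in\g$ is as required.
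\end{proof}

By (1), a different choice of $\J$ changes $\LL(\hf,\hp)$ only by a canonical isomorphism. Under the hypothesis of \cite{KK}, the Hahn-extension is generated by $\f$ and the unions $\bigcup_QE_Q$ with $E_Q\in\f$ and $E_Q\subseteq S_Q$. These unions lie in $\bigcap_Q\f^Q=\f^\pp\subseteq\hf$. So by (2) the universal extension then agrees with the Hahn-extension modulo polar sets.

The next theorem determines when minimality in the stronger sense of \cite{KK} is possible. The implication (3)$\Rightarrow$(1) is due to Klein and K\"ostenberger.

\begin{theorem}\label{thm:smallest}
Let $(\Omega,\f,\pp)$ be a standard Borel model satisfying \eqref{eq:A}. Let $\mathfrak E$ be the set of $\sigma$-algebras of those complete extensions whose $\LL$ is a dual space. Then
\[
 \bigcap_{\g\in\mathfrak E}\g=\f^\pp ,
\]
and the following are equivalent.
\begin{enumerate}
\item $\mathfrak E$ has a smallest element.
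\item $\LL(\f^\pp,\pp)$ is a dual space.
\item $\pp$ is pre-Hahn-localizable with strictly disjoint supports.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\mathfrak E$ is non-empty by Theorem \ref{thm:main}, and every complete extension contains $\f^\pp$. Given $E\notin\f^\pp$, we construct $\g\in\mathfrak E$ with $E\notin\g$.

Write $A=A(\pp)$, and take a skeleton $\q$ containing $\delta_x$ for all $x\in A$. As before, its other members are diffuse, and $A$ is null for each of them. Proposition \ref{prop:system}(1), applied to the ordinary system, gives $Q_0\in\q$ with $E\notin\f^{Q_0}$. This $Q_0$ must be diffuse. From a Borel $Q_0$-hull of $E$, remove a Borel $Q_0$-kernel of $E$ and a Borel $Q_0$-null set containing $A$. The remaining set $B$ has $Q_0(B)>0$. Call a Borel set $K\subseteq B$ \emph{large} if $Q_0(K)>0$. Every large set meets both $E$ and $\Omega\setminus E$. We distinguish two cases.

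\emph{Case 1: for some large $K$, one of the sets $K\cap E$ and $K\setminus E$ has cardinality less than $\cc$.} Let $W$ be that set, and replace $B$ by $K$.

\emph{Case 2: there is no such $K$.} Put $W=\varnothing$.

Consider all pairs $(Q,T)$ in which $Q\in\q$ is diffuse and $T=K\setminus(A\cup W)$ for a Borel set $K\subseteq\Omega$ with $Q(K)>0$. In Case 2, add the pairs $(Q_0,K\cap E)$ and $(Q_0,K\setminus E)$ for all large $K$. There are at most $\cc$ pairs. Each $T$ misses $A\cup W$ and has cardinality $\cc$. For pairs of the first kind this holds because $K\setminus A$ contains an uncountable Borel set and $|W|<\cc$. By transfinite recursion, choose distinct points $y_{Q,T}\in T$. For diffuse $Q$, let $X_Q$ consist of all the points $y_{Q,T}$, together with $W$ if $Q=Q_0$. Let $X_{\delta_x}=\{x\}$. These sets satisfy \eqref{eq:T}. Moreover,
\begin{equation}\label{eq:both}
 X_{Q_0}\text{ meets both $K\cap E$ and $K\setminus E$ for every large $K$.}
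\end{equation}
In Case 2 this holds by construction. In Case 1 the two sets are $K\cap W$ and $K\setminus W$ in some order. The first is a non-empty subset of $X_{Q_0}$, and the second is one of the sets $T$ paired with $Q_0$.

Let $\g\in\mathfrak E$ be the $\sigma$-algebra associated with the system \eqref{eq:thick}, and suppose that $E\in\g$. Then there are Borel sets $F$ and $Z$ with $Q_0(Z)=0$ and $(E\triangle F)\cap X_{Q_0}\subseteq Z$. One of the sets $(B\cap F)\setminus Z$ and $B\setminus(F\cup Z)$ is large; call it $K$. On $K\cap X_{Q_0}$ the function $\ind_E$ agrees with $\ind_F$, so it is constant there. This contradicts \eqref{eq:both}, and the formula for the intersection follows.

Each $P$ has only one extension to $\f^\pp$, so the formula shows that (1) and (2) are equivalent. Proposition \ref{prop:system}(3), applied to the ordinary system, gives (3)$\Rightarrow$(2). Assume (2). The completion is faithful, so it has the duality by Lemma \ref{lem:predual}. Theorem \ref{thm:general}(2) yields pairwise disjoint sets $X_Q\in\f^\pp\subseteq\f^Q$ with $Q^*(X_Q)=1$. Each contains a Borel set $S_Q$ with $Q(S_Q)=1$, which proves (3).
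\end{proof}

\section{Examples and non-examples}\label{sec:examples}

\subsection{Closed convex models and uncertain volatility}
Sets of priors in robust finance are often convex and weakly closed. For these, pre-Hahn-localizability gives nothing beyond domination.

\begin{proposition}\label{prop:closed}
Let $\pp$ be a convex, weakly closed set of Borel probability measures on a Polish space. If $\pp$ is pre-Hahn-localizable, then it is dominated.
\end{proposition}

\begin{proof}
Suppose that $\pp$ is not dominated. Then it is not separable in total variation. So there are $\varepsilon>0$ and an uncountable set $D\subseteq\pp$ whose elements have mutual distances greater than $\varepsilon$. After discarding countably many elements, $D$ has no weakly isolated points. The relation $\|P-P'\|>\varepsilon$ is weakly open, since the norm is weakly lower semicontinuous. Fix a complete metric for the weak topology. We can then choose weakly open sets $V_s$ meeting $D$, indexed by finite binary words, with diameter at most $2^{-|s|}$, with $\overline{V_{s0}}\cup\overline{V_{s1}}\subseteq V_s$, and with $\|P-P'\|>\varepsilon$ on $V_{s0}\times V_{s1}$. This gives a continuous map $t\mapsto P_t$ from $\{0,1\}^{\mathbb N}$ to $\pp$ with $\|P_t-P_{t'}\|>\varepsilon$ for $t\neq t'$.

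Let $\overline P$ be the mixture of the $P_t$ under fair coin tossing. It is a weak limit of finite averages, so $\overline P\in\pp$. Let $\q$ be a skeleton with supports $S_Q$. Choose $Q_k\in\q$ with $\overline P\ll R=\sum_k2^{-k}Q_k$, and put $S=\bigcup_kS_{Q_k}$. Since $\overline P(S)=1$, we have $P_t(S)=1$ for uncountably many $t$. Each such $P_t$ is singular to all members of $\q$ other than the $Q_k$, so $P_t\ll R$ by Lemma \ref{lem:skeleton}. This contradicts the separability of $L^1(R)$.
\end{proof}

\begin{example}[Uncertain volatility]
Let $\Omega$ be the space of continuous real paths on $[0,1]$ starting at zero, with coordinate process $B$. Fix $0<\underline a<\overline a<\infty$. Let $\pp$ consist of all laws under which $B$ is a martingale with
\[
 \underline a\,dt\leq d\langle B\rangle_t\leq\overline a\,dt .
\]
Equivalently, $B$ is a square-integrable martingale, $B_t^2-\underline at$ is a submartingale, and $B_t^2-\overline at$ is a supermartingale. These conditions are preserved by convex combinations. They are also preserved by weak limits, because fourth moments are uniformly bounded. The family contains uncountably many pairwise singular scaled Wiener measures. By Proposition \ref{prop:closed}, it is not pre-Hahn-localizable.

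Under each $P\in\pp$, time-changing $B$ by the inverse of $\langle B\rangle$ gives a Brownian motion on $[0,\underline a]$. So $P$ is diffuse, and \eqref{eq:A} holds. By Theorem \ref{thm:main}, $\ca(\pp)'\simeq\LL(\hf,\hp)$. By Theorem \ref{thm:smallest}, the space $\LL(\f^\pp,\pp)$ over the ordinary completion is not a dual space.
\end{example}

\subsection{Uncountable products}
Theorem \ref{thm:general} also gives new cases outside the standard Borel setting.

\begin{corollary}
Let $T$ be uncountable and let $\f$ be the product $\sigma$-algebra on $\mathbb R^T$. Every family of probability measures on $\f$ has a complete faithful extension with the duality.
\end{corollary}

\begin{proof}
Put $\kappa=|T|$. The $\sigma$-algebra $\f$ is generated by a $\pi$-system of $\kappa$ cylinder sets. So it has at most $2^\kappa$ elements and carries at most $2^\kappa$ probability measures. Each non-empty $F\in\f$ depends on countably many coordinates, so $|F|=2^\kappa$. Given a skeleton $\q$, we can therefore choose distinct points $y_{Q,F}\in F$ for all $Q\in\q$ and $F\in\f$ with $Q(F)>0$. The sets $X_Q=\{y_{Q,F}\mid Q(F)>0\}$ satisfy \eqref{eq:T}.
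\end{proof}

\subsection{Two non-examples and the dual of $L(\pp)$}
Corollary \ref{cor:prehahn} fails on general measurable spaces. Hence strict disjointness cannot simply be dropped from the theorem of \cite{KK}. For related examples of non-localizable measures, see \cite[\S216]{Fremlin}.

\begin{example}
Let $\kappa=\beth_{\omega_1}$, a strong limit cardinal of uncountable cofinality. The set $\Omega=\bigcup_{\alpha<\kappa}\{0,1\}^\alpha$ has cardinality $\kappa$. Let $\f$ consist of the sets $F\subseteq\Omega$ such that $\alpha\mapsto\ind_F(b|\alpha)$ is eventually constant for every $b\in\{0,1\}^\kappa$, and let $Q_b(F)$ be the eventual value. Because the cofinality is uncountable, $\f$ is a $\sigma$-algebra and each $Q_b$ is a probability measure. The sets $S_b=\{b|\alpha\mid\alpha<\kappa\}$ are measurable, and $Q_b(S_c)=\delta_{bc}$. So $\pp=\sconv\{Q_b\mid b\in\{0,1\}^\kappa\}$ is pre-Hahn-localizable.

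In any extension, the measures $\widetilde Q_b$ are pairwise singular. By the Hahn--Banach theorem, $L(\tp)'$ then has at least $2^{2^\kappa}$ elements. But there are only $2^\kappa$ real functions on $\Omega$. So no extension has the duality.
\end{example}

The second non-example is the one from \cite[Section 5]{KK}. It consists of the measures $\frac12\lambda+\frac12\pi$ on $(0,1)$, where $\pi$ runs through the discrete probability measures. It was shown there not to be pre-Hahn-localizable. Here $A(\pp)=(0,1)$ and $P^d=\frac12\lambda$, so Theorem \ref{thm:main} shows more: no extension has the duality. The dual of $L(\pp)$ was described in \cite{KK} for models of this type. We can now describe it for every standard Borel model.

\begin{corollary}\label{cor:dual}
Let $(\Omega,\f,\pp)$ be any standard Borel model. Let $(\Omega,\hf_d,\hp_d)$ be the universal extension of $\pp_d=\{P^d/P^d(\Omega)\mid P\in\pp,\ P^d\neq0\}$. Then
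\[
 L(\pp)'\simeq\ell^\infty(A(\pp))\oplus_\infty\LL(\hf_d,\hp_d)
\]
isometrically, where the pair $(u,f)$ acts by
\[
 \mu\mapsto\sum_{x\in A(\pp)}u(x)\mu(\{x\})+\int f\,d\widehat{\mu^d}.
\]
The second summand is omitted if $\pp_d$ is empty.
\end{corollary}

\begin{proof}
Splitting measures into their discrete and diffuse parts gives $L(\pp)=\ell^1(A(\pp))\oplus_1L(\pp_d)$. Since $A(\pp_d)=\varnothing$, Theorem \ref{thm:main} applies to $\pp_d$.
\end{proof}

For the family of all Borel probability measures on $[0,1]$, this represents $C[0,1]''$ by pairs of point functions, in ZFC. Mauldin \cite{Mauldin} gave a representation by set functions under the continuum hypothesis.

\section{Strictly unbiased tests}\label{sec:tests}

Kraft \cite{Kraft}, crediting Le Cam, characterized the testable pairs of dominated hypotheses by the distance $\mathrm d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$ between their convex hulls. The minimax argument used in \cite[Section 6]{KK} to extend this result now applies to a larger class. It includes any two families of diffuse laws on a standard Borel space.

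\begin{corollary}
Let $\mathcal H_0$ and $\mathcal H_1$ be families of probability measures on a standard Borel space such that $\pp=\mathcal H_0\cup\mathcal H_1$ satisfies \eqref{eq:A}. Let $\Phi=\{\phi\in\LL(\hf,\hp)\mid0\leq\phi\leq1\}$. Then
\[
 \max_{\phi\in\Phi}\Bigl(\inf_{\nu\in\mathcal H_1}\int\phi\,d\widehat\nu-\sup_{\mu\in\mathcal H_0}\int\phi\,d\widehat\mu\Bigr)=\mathrm d_{TV}(\co(\mathcal H_0),\co(\mathcal H_1)).
\]
In particular, $\Phi$ contains a test whose worst-case power exceeds its level if and only if this distance is positive.
\end{corollary}

\begin{proof}
The set $\Phi$ is the closed ball of radius $\frac12$ around $\frac12$, so it is weak* compact by Theorem \ref{thm:main}. The function $G(\phi,(\mu,\nu))=\int\phi\,d(\widehat\nu-\widehat\mu)$ on $\Phi\times(\co(\mathcal H_0)\times\co(\mathcal H_1))$ is affine and continuous in each of its two arguments. Both factors are convex and the first is compact, so Sion's minimax theorem \cite{Sion} gives $\max_\phi\inf_{\mu,\nu}G=\inf_{\mu,\nu}\max_\phi G$. On the left, the convex hulls may be replaced by $\mathcal H_0$ and $\mathcal H_1$. On the right, faithfulness gives $\max_\phi G=\frac12\|\widehat\nu-\widehat\mu\|=\mathrm d_{TV}(\mu,\nu)$.
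\end{proof}

These tests are functions of the observation, unlike Le Cam's generalized tests \cite{LeCam}. They need not be universally measurable, however, so the corollary is an existence statement and gives no practical procedure. For Borel tests, the characterization is that of Larsson, Ramdas and Ruf \cite{LRR}.

\end{document}
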